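# RECOVERING A NETWORK FROM ITS MULTITERMINAL CUT VALUES

Claude

*Autonomous unpublished manuscript*

Gomory and Hu showed that the maxflow values between pairs of nodes cannot distinguish an undirected network from a tree. We ask which multiterminal problems do identify the network, when every node may serve as a terminal. We prove that the maxflow values with at most two sources and two sinks determine all the edge capacities, and we recover the capacities by a greedy algorithm. Hence the optimal values of Hassin's multiterminal $k$-pair problem determine the network for $k\ge 3$. They need not do so for $k=2$, and our examples disprove Hassin's conjecture on the number of distinct 2-commodity flow values. Deciding whether a table of $k$-pair values comes from a network is strongly NP-complete for $k=2$, but polynomial for every fixed $k\geq 3$. The positive results follow from a comparison theorem for submodular functions.

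*Key words.* Networks, multiterminal flows, submodular functions, inverse problems.

## 1. Introduction

A *network* on $N=\{1,\dots,n\}$ is given by capacities $w_{ij}=w_{ji}\ge0$, $i\neq j$. The cut with sides $X$ and $N\setminus X$ has value $c(X)=\sum_{i\in X,\,j\notin X}w_{ij}$. An *$m$-pair problem* asks for a cheapest cut separating each of $m$ given pairs of nodes. The *$k$-pair table* of the network lists the optimal value of every feasible $m$-pair problem with $m\le k$. It does not list the optimal cuts. By the theorems of Ford and Fulkerson (1956) and Hu (1963), the 2-pair table consists of the 1- and 2-commodity maxflow values.

Gomory and Hu (1961) characterized the 1-pair tables and realized each of them by a tree. Such a table therefore retains little of the network. Hassin (1988) proved that a 2-pair table has at most $\binom n2$ distinct entries, and conjectured that it has exactly this many whenever distinct cuts have distinct values. But $\binom n2$ is also the number of capacities. This coincidence suggests our question: *do the optimal values determine the network?*

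We show that three pairs always suffice and that two do not. In fact, the ordinary maxflow values from at most two sources to at most two sinks determine the network, with no assumption about ties. The capacities can be recovered from them by $O(n^4)$ minimum cut computations. Consequently, for fixed $k\ge3$, the $k$-pair tables can be recognized in polynomial time. For $k=2$ we prove that recognition is strongly NP-complete. We also show that Hassin's conjecture fails on five nodes, and fails by a constant factor on arbitrarily large networks.

Work following Hassin's paper has counted the optimal values and represented them compactly; see Hartvigsen (2001), Einstein and Hassin (2005), and Chitnis, Kamma and Krauthgamer (2016). We have not found the inverse question there. In learning a graph by cut queries, as in Rubinstein, Schramm and Weinberg (2018), the observer chooses the cuts, and can use
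$$2w_{ij}=c(\{i\})+c(\{j\})-c(\{i,j\}).\tag{1.1}$$
Here the observer does not know which cut produced a value, and the cuts in (1.1) need not solve any of the problems.

Closest in method are Goemans and Ramakrishnan (1995) and Nägele, Sudakov and Zenklusen (2019). They minimize a known submodular function under parity or congruence constraints by fixing a few elements on each side of the solution. The latter paper uses inclusion–exclusion over families closed under intersection, an idea related to the proof of Theorem 2.2. In a similar spirit, Beideman, Chandrasekaran and Wang (2022) obtain every near-minimum cut of a known network by fixing a few terminals. Our task is to compare two unknown functions whose optimal values agree but whose optimal solutions may differ.

## 2. Optimal values and coefficients

Let $U$ be a finite set. Every real function $f$ on the subsets of $U$ has a unique expansion
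$$f(X)=\sum_{A\subseteq X}f_A .$$
We call the numbers $f_A$ its *coefficients*. It has *degree at most $d$* if $f_A=0$ whenever $|A|>d$. It is *submodular* if $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y$. A function of degree at most two is submodular exactly when the coefficients of all pairs are nonpositive.

Define the *optimal value* of $A$ by
$$f^*(A)=\min\{f(X)\mid A\subseteq X\subseteq U\}.$$
Let $\mathrm{cl}_f(A)$ be the union of all sets attaining this minimum. Call $X$ *$f$-closed* if $f(Y)>f(X)$ for every $Y\supsetneq X$. Such a set satisfies $f^*(X)=f(X)$. The following lemma is standard.

**LEMMA 2.1.** *Let $f$ be submodular. Then $\mathrm{cl}_f(A)$ is $f$-closed and has value $f^*(A)$. An $f$-closed set contains $A$ if and only if it contains $\mathrm{cl}_f(A)$.*

PROOF. By submodularity, the union of two sets attaining $f^*(A)$ also attains it. So $Z=\mathrm{cl}_f(A)$ is the largest such set, and it is closed. If $X\supseteq A$ is closed, then $f(X\cap Z)\ge f(Z)$, and submodularity gives $f(X\cup Z)\le f(X)$. Hence $Z\subseteq X$. ∎

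The next theorem says that if the optimal values change, then at some set the optimal value and the coefficient change in the same direction. Its proof groups sets by their closures, a familiar device in Möbius inversion (Rota 1964).

**THEOREM 2.2.** *Let $f$ and $g$ be submodular, with $f^*\ne g^*$. Let $s$ be the least value of $\min\{f^*(A),g^*(A)\}$ over the sets $A$ with $f^*(A)\ne g^*(A)$. Then some set $C$ satisfies*
$$\min\{f^*(C),g^*(C)\}=s\qquad\text{and}\qquad \bigl(f^*(C)-g^*(C)\bigr)(f_C-g_C)>0 .$$

PROOF. Put $p=g-f$. By the choice of $s$,
$$f^*(A)=g^*(A)\quad\text{whenever either number is less than }s.\tag{2.1}$$

1\. We first show that $p(X)=0$ for every $f$-closed $X$ with $f(X)<s$. Let $Y=\mathrm{cl}_g(X)$. By Lemma 2.1 and (2.1),
$$g^*(Y)=g(Y)=g^*(X)=f(X)<s .$$
Applying (2.1) again gives $f^*(Y)=f(X)$. Since $X$ is $f$-closed and $Y\supseteq X$, this forces $Y=X$. Thus $g(X)=f(X)$.

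2\. For an $f$-closed set $X$, let $\pi(X)$ be the sum of $p_A$ over the sets $A$ with $\mathrm{cl}_f(A)=X$. By Lemma 2.1,
$$p(X)=\sum_{Y\subseteq X,\ Y\ f\text{-closed}}\pi(Y).$$
Every $Y\ne X$ in this sum has $f(Y)<f(X)$. Part 1 and induction therefore give $\pi(X)=0$ when $f(X)<s$, and then $\pi(X)=p(X)$ when $f(X)=s$. Summing over the closed sets of value $s$, we obtain
$$\sum_{A:\,f^*(A)=s}(g_A-f_A)=\sum_{X\ f\text{-closed},\ f(X)=s}\bigl(g(X)-s\bigr).\tag{2.2}$$
Each term on the right is nonnegative, since $g(X)\ge g^*(X)\ge s$ by (2.1). If some $A$ has $f^*(A)=s<g^*(A)$, then the term of $X=\mathrm{cl}_f(A)$ is positive, since $g(X)\ge g^*(A)$.

3\. The same statements hold with $f$ and $g$ interchanged. By the choice of $s$, at least one of the two right-hand sides is positive. Add the two identities. The sets with $f^*(A)=g^*(A)=s$ cancel, leaving
$$\sum_{A:\,f^*(A)=s<g^*(A)}(g_A-f_A)+\sum_{A:\,g^*(A)=s<f^*(A)}(f_A-g_A)>0 .$$
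Any positive term gives the required set $C$. ∎

**COROLLARY 2.3.** *Let $f$ and $g$ be submodular and of degree at most $d$. If $f^*(A)=g^*(A)$ whenever $|A|\le d$, then $f^*=g^*$. In particular, $f(U)=g(U)$.*

PROOF. For every $C$, one of the two factors in Theorem 2.2 is zero. ∎

**THEOREM 2.4.** *A submodular function $f$ of degree at most $d$ on the subsets of $N$ is determined, among all such functions, by the values*
$$\min\{f(X)\mid A\subseteq X\subseteq N\setminus B\},\qquad A\cap B=\emptyset,\quad |A|,|B|\le d .$$

PROOF. Suppose that $g$ has the same values. Fix $B$ with $|B|\le d$, and restrict both functions to the subsets of $U=N\setminus B$. Corollary 2.3 gives $f(N\setminus B)=g(N\setminus B)$.

The function $B\mapsto(f-g)(N\setminus B)$ has degree at most $d$, because replacing each variable $x_i$ of a multilinear polynomial by $1-x_i$ does not raise its degree. It vanishes on all sets of size at most $d$. By induction on $|B|$, all its coefficients vanish. ∎

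## 3. Inverse multiterminal cut problems

For disjoint nonempty sets $A,B\subseteq N$, let
$$V(A,B)=\min\{c(X)\mid A\subseteq X\subseteq N\setminus B\}.$$
This is the value of a maximum flow from the sources $A$ to the sinks $B$.

**THEOREM 3.1.** *Two networks on $N$ that have the same values $V(A,B)$ for all $|A|,|B|\le2$ have the same capacities.*

PROOF. We have
$$c(X)=\sum_{i\in X}c(\{i\})-2\sum_{\{i,j\}\subseteq X}w_{ij},\tag{3.1}$$
so $c$ is submodular and of degree at most two. The minimum in Theorem 2.4 is zero if $A$ or $B$ is empty. That theorem therefore determines $c$, and (1.1) determines $w$. ∎

**COROLLARY 3.2.** *For $k\ge3$, every network is determined by its $k$-pair table.*

PROOF. Take as pairs the edges of a spanning tree of the complete bipartite graph on $A$ and $B$. If $|A|,|B|\le2$ there are at most three pairs, and the resulting problem has value $V(A,B)$. ∎

Two pairs are not enough. For $n=5$ and $|\theta|<1$, let
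$$w_{13}=w_{14}=w_{23}=w_{24}=4,\qquad w_{12}=1+\theta,\qquad w_{34}=1-\theta,$$
$$w_{15}=w_{25}=3-\theta,\qquad w_{35}=w_{45}=3+\theta .$$
Every cut has a side with one or two nodes, and $c(\{i\})=12$, $c(\{i,j\})=24-2w_{ij}\ge16$. A problem with one pair, or with two pairs sharing a node, has value 12.

For disjoint pairs $\{s,t\}$ and $\{s',t'\}$, the feasible two-node sides are the edges of the 4-cycle $s,s',t,t'$. We call it the *cycle of the problem*. The edges of capacity less than 4 form two triangles with a common node, so they contain no 4-cycle. Hence every problem with disjoint pairs has value 16, and the 2-pair table does not depend on $\theta$. This table includes all $V(A,B)$ with $|A|+|B|\le3$, so four terminals are necessary in Theorem 3.1.

The example also disproves the conjecture of Hassin (1988, §5). Only nine cuts are optimal for any problem: the five singletons and the four sets $\{i,j\}$ with $w_{ij}=4$. A sufficiently small perturbation of the capacities creates no new optimal cut, and can be chosen to give distinct cuts distinct values. The perturbed network has at most $9<\binom52$ distinct optimal values. Theorem 3.4 shows that the loss can be a constant fraction of $\binom n2$.

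The *edge vector* of a cut $X$ has entries $e_{ij}=(x_i-x_j)^2$, where $x$ is the incidence vector of $X$. The next lemma uses the triangularity argument of Einstein and Hassin (2005) and Chitnis, Kamma and Krauthgamer (2016).

**LEMMA 3.3.** *If distinct cuts have distinct values, then the optimal cuts of the 1- and 2-pair problems have linearly independent edge vectors.*

PROOF. The quantity
$$(x_s-x_t)(x_{s'}-x_{t'})=\tfrac12(e_{st'}+e_{ts'}-e_{ss'}-e_{tt'})$$
is linear in the edge vector. It is nonzero exactly when $X$ separates both $\{s,t\}$ and $\{s',t'\}$; the pairs may coincide. Thus for each optimal cut there is a linear function that is nonzero on it and zero on all cheaper cuts. ∎

**THEOREM 3.4.** *For $n=7m$, $m\ge2$, there is a network in which distinct cuts have distinct values and whose 2-pair table has at most*
$$\binom n2-8\binom m2=\Bigl(\frac{41}{49}+o(1)\Bigr)\binom n2$$
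*distinct entries. This table is shared by a family of networks of dimension $8\binom m2$.*

PROOF. Divide $N$ into groups $G_1,\dots,G_m$ of seven nodes. Between each two groups $G_a,G_b$ place a copy $H_{ab}$ of the point–line incidence graph of the Fano plane. This bipartite graph is connected and 3-regular, and it has 21 edges and no 4-cycle.

Call an edge *inner* if it lies within a group and *outer* otherwise. Let the edges of the $H_{ab}$ have capacity $L=n^2$, the other outer edges $L+1$, and the inner edges $n^2(L+1)$. An optimal cut then minimizes first the number of inner edges, and next the number of outer edges. All singletons have the same value $D$.

Let $Z$ be the space of edge functions $z$ that vanish outside the $H_{ab}$ and, within each $H_{ab}$, sum to zero at every node. The incidence matrix of $H_{ab}$ has rank 13, so $\dim Z=8\binom m2$. We claim that every $z\in Z$ sums to zero over the edges of every optimal cut.

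If a cut does not split $G_b$, then its edges in $H_{ab}$ form full stars at nodes of $G_a$, and $z$ sums to zero on them. The claim thus holds for cuts that split at most one group. A cut that splits two groups has at least 12 inner edges. There are two cases.

(i) Suppose that the problem does not consist of two pairs inside two different groups. If no pair lies inside a group, some union of groups is feasible. Otherwise let $\{s,t\}\subseteq G_a$ be one pair. If there is no second pair, or it meets $G_a$, some subset of $G_a$ with at most two nodes is feasible. If the second pair $\{s',t'\}$ misses $G_a$, then $s$ together with the group of $s'$ is feasible. In each case at most 10 inner edges are cut, so an optimal cut splits at most one group.

(ii) Suppose that $\{s,t\}\subseteq G_a$ and $\{s',t'\}\subseteq G_b$, with $a\ne b$. The feasible two-node sides have exactly 12 inner edges, the least possible number. A feasible cut with 12 inner edges has $|X|(n-|X|)-12$ outer edges. So an optimal cut has a side $\{i,j\}$ that is an edge of the cycle of the problem. Its value is $2D-2w_{ij}$. Since the cycle is not contained in $H_{ab}$, an optimal $\{i,j\}$ is not in $H_{ab}$. The sum of $z$ over this cut is $-2z_{ij}=0$.

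This proves the claim. In a small open neighborhood of $w$, every optimal cut of a problem is also optimal for it under $w$. Choose $w'$ in this neighborhood with distinct cut values. Its optimal cuts have edge vectors orthogonal to $Z$, so Lemma 3.3 gives the bound. Moreover, $w'+z$ has the same table as $w'$ for all sufficiently small $z\in Z$. ∎

Hassin also considers *$k$-cut problems*, which ask for a cheapest partition into $k$ parts, each containing one of $k$ given nodes. Here the cost is the total capacity between different parts. These values do not determine the network even if they are known for every $k$. For $n=4$ and $|\theta|\le1$, take
$$w_{12}=w_{34}=10,\qquad w_{13}=w_{24}=1+\theta,\qquad w_{14}=w_{23}=1-\theta .$$
The partition into four parts costs 24. With fewer terminals one heavy edge can be left uncut, at a total cost of at most 14, so an optimal partition leaves one uncut. The cost of any such partition is independent of $\theta$.

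## 4. Reconstruction of the capacities

By (1.1), it suffices to compute $c(B)$ for each $B$ with one or two nodes. Fix $B$, let $U=N\setminus B$, and let $f$ be the restriction of $c$ to the subsets of $U$. We are given $f^*(A)=V(A,B)$ for $|A|=1,2$, and we want $f(U)=c(B)$. The following procedure builds a function $g$ of degree at most two. In general $g\neq f$.

1. Set $g_{\{i\}}=V(\{i\},B)$ for $i\in U$, and set all other coefficients of $g$ to zero.
2. Process the pairs $P\subseteq U$ in nondecreasing order of $V(P,B)$, breaking ties arbitrarily. For each, compute $\gamma=g^*(P)-V(P,B)$ with the current $g$, and set $g_P=-\gamma$.
3. Return $g(U)$.

**LEMMA 4.1.** *If the given values come from a network, then $\gamma\ge0$ at every step, and the procedure returns $c(B)$.*

PROOF. Call a set *settled* if it is empty, a singleton, or a processed pair. We show by induction that $g$ is submodular and that $g^*(A)=f^*(A)$ for every settled $A$. This holds after step 1. Let $P$ be the next pair, and put $t=f^*(P)$.

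Suppose that $\gamma<0$. Then $f^*\ne g^*$, and the number $s$ of Theorem 2.2 satisfies $s\le g^*(P)<t$. Let $C$ be the set given by that theorem. Since $f_C\ne g_C$, we have $|C|\le2$. Since $f^*(C)\ne g^*(C)$, the set $C$ is not settled. Thus $C$ is an unprocessed pair, so $g_C=0$ and $f^*(C)\ge t>s$. It follows that $g^*(C)=s<f^*(C)$, and hence $f_C>0$. This contradicts (3.1). So $\gamma\ge0$, and $g$ remains submodular.

The step lowers $g$ by $\gamma$ on the supersets of $P$ and changes nothing else. Afterwards $g^*(P)=t$, so every changed value is at least $t$. Hence $g^*(A)$ is unchanged for each previously settled $A$ with $f^*(A)\le t$. This covers all earlier pairs. It also covers the empty set, so $g\ge0$.

The remaining settled sets are singletons $\{i\}$ with $f^*(\{i\})>t$. Since $f^*$ is nondecreasing, $i$ belongs to no processed pair. For $X\ni i$ we therefore have
$$g(X)=f^*(\{i\})+g(X\setminus\{i\})\ge f^*(\{i\}),$$
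with equality for $X=\{i\}$. This completes the induction.

At the end all sets of size at most two are settled, and Corollary 2.3 gives $g(U)=f(U)$. ∎

**THEOREM 4.2.** *The capacities of a network can be recovered from the values $V(A,B)$, $|A|,|B|\le2$, by $O(n^4)$ minimum cut computations. For each fixed $k\ge3$, one can decide in polynomial time whether a table of rational numbers is the $k$-pair table of a network on $N$.*

PROOF. A quadratic function of $r$ binary variables with nonpositive quadratic coefficients can be minimized by one minimum cut computation on $r+2$ nodes (Picard and Ratliff 1975). Thus each $g^*(P)$ takes one such computation. There are $O(n^2)$ choices of $B$, and $O(n^2)$ choices of $P$ for each.

Given an arbitrary table, extract the values $V(A,B)$ as in Corollary 3.2 and run the procedure. Reject if an entry, or some $\gamma$, is negative. Until rejection, $g$ is submodular and nonnegative. The inequality $g(U)\ge0$ bounds $\sum_P|g_P|$ by $\sum_i g_{\{i\}}$. All coefficients are integer combinations of the entries, so they have polynomial size.

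Compute $w$ from (1.1). Accept if $w\ge0$ and $w$ has the given table. Each entry can be checked by at most $2^k$ maxflow computations, one for each assignment of the ends of the pairs to opposite sides. By Lemma 4.1, every table of a network is accepted. ∎

## 5. Realizability of 2-commodity flow values

A nonnegative symmetric table $(V_{ij})$ is the 1-pair table of a network if and only if $V_{ij}\ge\min\{V_{il},V_{lj}\}$ for all distinct $i,j,l$ (Gomory and Hu 1961). With Theorem 4.2, this leaves only $k=2$.

**THEOREM 5.1.** *Deciding whether a table of rational numbers is the 2-pair table of a network on $N$ is strongly NP-complete.*

PROOF. Suppose that a table is realized, and fix an optimal cut for each problem. Require that $w\ge0$, that these cuts have the listed values, and that no feasible cut is cheaper. This is a feasible linear system with coefficients 0 and 1. A vertex of it has polynomial size and realizes the table, which can be checked by maxflow computations. So the problem is in NP.

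We reduce from 3-PARTITION, which is strongly NP-complete (Garey and Johnson 1979). An instance consists of integers $a_1,\dots,a_{3m}$, $m\ge2$, with sum $mb$ and $b/4<a_i<b/2$. It asks whether they can be divided into $m$ classes, each with sum $b$.

Let $N$ consist of $3m$ *items*, $m$ *bins* and three *auxiliary* nodes. Put $\beta_i=a_i$ for an item, $\beta_i=b$ for a bin, and $\beta_i=0$ for an auxiliary node. Put $\mu_{ij}=2$ if $i$ or $j$ is an item, $\mu_{ij}=1$ if both are bins, and $\mu_{ij}=0$ otherwise. For a 4-cycle $C$, let $\mu(C)$ be the maximum of $\mu$ on its edges. Set $r_i=\sum_{j\ne i}\mu_{ij}-\beta_i$, and consider the following system in a real edge function $u$:
$$\sum_{j\ne i}u_{ij}=r_i\quad\text{for all }i,\tag{5.1}$$
$$\max_{ij\in C}u_{ij}=\mu(C)\quad\text{for all 4-cycles }C.\tag{5.2}$$

1\. *The system is solvable if and only if the partition exists.* Write $z=\mu-u$. Then (5.1) says that $z$ sums to $\beta_i$ at node $i$.

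Given a partition, set $z_{ip}=a_i$ when item $i$ is in class $p$, and $z=0$ elsewhere. Then (5.1) holds. A cycle through an item has two edges there with $\mu=2$, and $z$ vanishes on at least one of them. On any other cycle $z=0$. So (5.2) holds.

Conversely, let $u$ be a solution. Every edge $ij$ lies on a 4-cycle $C$ with $\mu(C)=\mu_{ij}$. For $\mu_{ij}=2$ any cycle through it will do. For $\mu_{ij}=1$ use two bins and two auxiliary nodes, and for $\mu_{ij}=0$ use one bin and three auxiliary nodes. Hence $z\ge0$, and so $z$ vanishes on all edges at auxiliary nodes.

For bins $p,p'$ and auxiliary nodes $x,y$, the cycle $p,p',x,y$ now forces $z_{pp'}=0$. The edges between bins and items therefore carry a total of $mb=\sum a_i$, and $z$ vanishes between items. Finally, for an item $i$, the cycle $i,p,x,p'$ forces $z_{ip}=0$ or $z_{ip'}=0$. Thus each item sends all of $a_i$ to one bin, and each bin receives $b$.

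2\. *Construction of the table.* Let
$$\Lambda=2n+b,\qquad K=n^3\Lambda,\qquad \rho=\sum_i r_i,$$
$$D_i=(n-1)K-\rho-2r_i,\qquad E=2(n-2)K-2\rho .$$
Prescribe the following values, where $s,t,s',t'$ are distinct and $C$ is the cycle of the problem.

| Pairs | Value |
|---|---|
| $\{s,t\}$ | $\min\{D_s,D_t\}$ |
| $\{s,t\},\{s,t'\}$ | $D_s$ |
| $\{s,t\},\{s',t'\}$ | $E-2(n-4)\mu(C)$ |

These are integers bounded by a polynomial in $n$ and $b$. Since $|r_i|\le\Lambda$ and $n\ge11$, each $D_i$ is within $K/4$ of $(n-1)K$, and each entry of the last row is within $K/4$ of $2(n-2)K$. So the entries of the last row exceed every $D_i$.

Let $w$ and $u$ correspond through
$$w_{ij}=K+(n-4)u_{ij}-r_i-r_j .$$
Summation gives $c(\{i\})=D_i+(n-4)\bigl(\sum_{j\ne i}u_{ij}-r_i\bigr)$. Thus (5.1) is equivalent to $c(\{i\})=D_i$ for all $i$. When it holds, (1.1) gives
$$c(\{i,j\})=E-2(n-4)u_{ij}.\tag{5.3}$$

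Suppose that $u$ satisfies (5.1) and $u\le2$. Then $u_{ij}\ge r_i-2(n-2)\ge-\Lambda$, so $|w_{ij}-K|\le n\Lambda$. Hence $w>0$, and every $c(X)$ is within $K/4$ of $K|X|(n-|X|)$. An optimal cut therefore has a side as small as its problem permits. It follows that the first two rows of the table are correct for $w$, and that a problem with disjoint pairs has value
$$E-2(n-4)\max_{ij\in C}u_{ij}.\tag{5.4}$$

3\. *The table is realizable if and only if the system is solvable.* A solution of the system has $u\le2$, so by part 2 it gives a network realizing the table.

Conversely, let $w$ be any network realizing the table. A cut with at least two nodes on each side is feasible for a problem in the last row, so its value exceeds every $D_i$. The problem $\{s,t\},\{s,t'\}$ must therefore be solved by a singleton, which can only be $\{s\}$. Hence $c(\{s\})=D_s$ for all $s$, and (5.1) holds. Each $\{i,j\}$ is feasible for a problem in the last row, so (5.3) gives $u_{ij}\le2$. Now (5.4) applies, and comparison with the table gives (5.2). ∎

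## 6. Concluding remarks

Theorem 2.4 does not use symmetry. It shows that the cut function of a directed network is determined by its maxflow values with at most two sources and two sinks. The individual arc capacities are not, since reversing a directed cycle of equal capacities changes no cut. It also shows that the cut function of a hypergraph with nonnegative capacities and edges of size at most $d$ is determined by its minimum cut values with at most $d$ terminals on each side.

Two questions remain open. First, how few distinct 2-commodity values can a network have when its cuts have distinct values? Theorem 3.4 gives an upper bound, and we do not know whether the minimum is of order $n^2$. Second, our procedure reads $O(n^4)$ flow values to find $\binom n2$ capacities. We do not know whether $O(n^2)$ adaptively chosen values, each with at most four terminals, always suffice.
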